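# One bird hit exactly: Cheap norm-optimal tours and degree-bounded trees in metric spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Known algorithms that control both the total cost and the bottleneck cost of a metric tour lose a constant factor in each. We show that no loss in the bottleneck is necessary: under symmetric costs obeying the triangle inequality, some tour of exactly optimal bottleneck costs at most ten times as much as the cheapest tour.

More generally, every symmetric norm of the edge costs has an exactly optimal tour whose total cost is within an absolute constant of the minimum. Every lexicographically optimal bottleneck tour is within an absolute constant of optimal in all symmetric norms at once. For $1\le q\le p<\infty$, every $\ell_p$-optimal tour is within an absolute constant of optimal in $\ell_q$. These three results also hold for spanning trees with a common degree bound $b\ge2$.

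Finding the exact optima is NP-hard in general. However, any given tour or tree can be made cheap in polynomial time without increasing any symmetric norm.

## 1 Introduction

### 1.1 Motivation

A minimum spanning tree (MST) minimizes the total cost, the cost of the costliest edge (the *bottleneck*), and every $\ell_p$ norm in between. Once degrees are bounded, or the network has to be a tour, these objectives conflict.

Ravi, Marathe, Ravi, Rosenkrantz and Hunt [17] showed that the triangle inequality permits a good compromise. They construct a tour within factors 4 and 8 of the optimal total and bottleneck costs. For $b\ge3$ they construct a spanning tree of degree at most $b$ that is within a factor 2 of both.

Suppose that one objective admits no compromise. The bottleneck might be the range of a vehicle, which cannot be exceeded at all. *How much total cost must be paid for exact optimality in the other objective?* Short-cutting an MST cannot answer this, since short-cuts lengthen edges and even finding a tour of optimal bottleneck is NP-hard. Nevertheless, the answer is a constant factor, for every symmetric norm.

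Throughout, we work in the complete graph on $n\ge3$ nodes, with nonnegative symmetric costs $c$ obeying the triangle inequality. A *$b$-tree* is a spanning tree of maximum degree at most $b$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. For an edge set $H$, we write $c(H)$ for its total cost and $\|H\|$ for the norm of its vector of edge costs, padded with zeros where necessary.

### 1.2 Tours of optimal bottleneck

It matters which objective is kept exact. A cheapest tour, for example, may have a very poor bottleneck.

**Observation 1.1** *For $1\le p<q\le\infty$ and every $n\ge 3$, there is an instance in which every $\ell_p$-optimal tour has $\ell_q$ norm at least $\frac16n^{1/p-1/q}$ times the optimum.*

In the opposite direction the loss is bounded.

**Theorem 1.2** *For every tour $C$ there is a tour whose bottleneck is at most that of $C$ and whose total cost is at most $10$ times that of a cheapest tour. Given $C$, such a tour can be found in polynomial time with $15$ in place of $10$.*

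In particular, $C$ may have optimal bottleneck. The constant 10 cannot be replaced by any number below 2.

### 1.3 Extension to all norms and to degree-bounded trees

In the next three theorems, $\mathcal F$ is either the class of tours or the class of $b$-trees for some $b\ge2$. We put $K=281$ for tours and 2-trees, and $K=48$ for $b$-trees with $b\ge3$.

**Theorem 1.3** *For every $C\in\mathcal F$ there is an $H\in\mathcal F$ such that $\|H\|\le\|C\|$ for every symmetric norm, and $c(H)\le K\min_{S\in\mathcal F}c(S)$. Given $C$, such an $H$ can be found in polynomial time with $2K$ in place of $K$.*

So every symmetric norm has an exact optimum that is cheap. Moreover, any algorithm for such a norm can be given a constant guarantee on total cost while keeping its own guarantee.

### 1.4 An application: optima that approximate other objectives

An arbitrary tour of optimal bottleneck can be expensive: it may shuttle between two distant clusters. The usual tie-breaking rule prevents this. Call $L\in\mathcal F$ *lexicographically optimal* if it minimizes the largest edge cost, subject to that the second largest, and so on.

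**Theorem 1.4** *If $L\in\mathcal F$ is lexicographically optimal, then $\|L\|\le K\|S\|$ for every $S\in\mathcal F$ and every symmetric norm.*

**Theorem 1.5** *Let $1\le q\le p<\infty$. If $C\in\mathcal F$ minimizes the $\ell_p$ norm, then $\|C\|_q\le K\|S\|_q$ for every $S\in\mathcal F$.*

For $q>p$, Hölder's inequality matches Observation 1.1. Hence, for all finite $p,q\ge1$, the worst-case $\ell_q$ ratio of an $\ell_p$-optimal tour is
$$\Theta\big(n^{\max\{0,\;1/p-1/q\}}\big),$$
with constants independent of $p$ and $q$.

Section 2 reviews earlier work. Section 3 develops a method for rerouting tours and proves Theorem 1.2. Sections 4 and 5 prove exchange theorems for tours and for trees, from which Section 6 derives Theorems 1.3–1.5. The Appendix contains the lower bounds. It also shows that no constant is possible for asymmetric costs or for degree bounds that vary between nodes.

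## 2 Related work

### 2.1 Multi-objective approximations

The factors $(4,8)$ of [17] can be improved using Sekanina's theorem that the cube of a connected graph is Hamiltonian [19]. In the version analyzed by Andreae and Bandelt [1], each tour edge replaces at most three MST edges, and each MST edge is used twice. This gives factor 2 for total cost and factor 3 for every symmetric norm, including the bottleneck. Our constants for total cost are larger, but our factor for the other objective is 1. We know of no earlier constant bound of this kind in general metrics.

Simultaneous guarantees for all norms have been studied in scheduling [2], for the visiting times of a route [10], and for the tree weights in a tree cover [14]. The loss of efficiency caused by a lexicographic objective is known as the price of fairness [5]. Theorem 1.4 bounds this price for metric tours and $b$-trees.

### 2.2 Minimizing one cost measure

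Christofides' algorithm [7] approximates the total cost of a tour within $3/2$. The bottleneck can be approximated within 2, and no better unless $P=NP$ [16]. This is why our algorithms take the network to be improved as part of their input.

### 2.3 Rerouting Hamiltonian cycles

If a Hamiltonian graph is partitioned into $m$ cliques, some Hamiltonian cycle has only a bounded number of edges between each two of them. This exchange argument is used for geometric intersection graphs [12, 3], where each clique has few neighbors. In general it leaves $O(m^2)$ edges between cliques. We need $O(m)$, and Section 3 gives $8(m-1)$.

We borrow three ideas. Jaeger [13] and Catlin [6] use two disjoint spanning trees, one for connectivity and one for parity. Bergougnoux, Kanté and Kwon [4] describe a system of paths by the degrees and components of a multigraph on the classes of its endpoints. Gilmore and Gomory [11] merge subtours by a spanning tree of exchanges between neighbors on a line.

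## 3 Rerouting a tour: the bottleneck case

### 3.1 Background

We use two standard results, both of which have polynomial-time algorithms [18]. Multigraphs may have loops. A one-node multigraph has arbitrarily many edge-disjoint spanning trees, all empty.

**Fact 3.1 (Tutte [20], Nash-Williams [15])** *A multigraph either has $k$ edge-disjoint spanning trees, or has a partition of its nodes into $h\ge2$ classes with fewer than $k(h-1)$ edges between classes.*

**Fact 3.2 (Edmonds [8])** *For two matroids on $Y$ with rank functions $r_1,r_2$, the largest common independent set has size $\min_{Z\subseteq Y}\big(r_1(Z)+r_2(Y\setminus Z)\big)$.*

**Lemma 3.3** *Let $Y$ be a union of $2k$ edge-disjoint spanning trees of a multigraph, and let some disjoint pairs of edges be given. In polynomial time we can find $k$ edge-disjoint spanning trees within $Y$ whose union contains at most one edge of each pair.*

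**Proof:** The subsets of $Y$ that split into $k$ forests form a matroid, by the matroid union theorem [18]. So do the subsets with at most one edge of each pair. In each matroid $Y$ is a union of two independent sets, so every $Z\subseteq Y$ has rank at least $|Z|/2$. By Fact 3.2 there is a common independent set of size $|Y|/2$. Its size forces all of its $k$ forests to be spanning trees. □

### 3.2 Slots and intervals

Fix a tour $C$ and a Hamiltonian path $P=v_1v_2\cdots v_n$. We will replace edges of $C$ by edges between nodes that are close along $P$.

A *slot* is a pair $(v,e)$, where $e$ is an edge of $C$ at $v$. Every node and every edge of $C$ has two slots. Arrange the slots in a row: first the two at $v_1$, then the two at $v_2$, and so on.

Between consecutive slots lies a *gap*. Its length is the cost between their nodes, which is zero if the nodes coincide. The lengths of all gaps sum to $c(P)$. By the triangle inequality, the cost between the nodes of any two slots is at most the total length of the gaps between them. An *interval* is a nonempty set of consecutive slots.

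**Definition:** A *configuration* $(D,\mathcal I)$ consists of a set $D\subseteq C$ and a nonempty family $\mathcal I$ of disjoint intervals covering all slots of $D$. Its multigraph $\Gamma$ has node set $\mathcal I$ and edge set $D$, each edge joining the intervals of its two slots. To *restrict* to a subfamily of $\mathcal I$ is to keep only those intervals and the edges of $D$ with both slots in them.

**Definition:** Let $\emptyset\ne F\subseteq D$. Deleting $F$ breaks $C$ into $|F|$ paths, some of which may be single nodes. Each path ends in two slots of $F$. Let $\Lambda(F)$ be the multigraph on $\mathcal I$ with one edge for each path, joining the intervals of its end slots. We call $F$ *removable* if $\Lambda(F)$ is connected and each interval contains an even number of slots of $F$.

**Lemma 3.4** *If $F$ is removable, we can find in polynomial time a pairing of the slots of $F$ with the following properties.*

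1. *Deleting $F$ and joining the nodes of each pair gives a tour.*
2. *The slots of a pair lie in one interval and have at most two slots of $F$ between them.*
3. *Each gap is spanned by at most two pairs.*

**Proof:** In each interval, list the slots of $F$ from left to right and pair the first with the second, the third with the fourth, and so on. Call these pairs *couples*. They join the paths of $C-F$ into disjoint cycles, where for now we allow cycles of length one or two.

Form a graph whose nodes are these cycles, with an edge for every two neighboring couples of an interval. The couples of one interval all lie in one component of this graph. So do the couples of two intervals that are adjacent in $\Lambda(F)$. The graph is therefore connected. Choose a spanning tree of it. The tree edges chain the couples into maximal runs of neighbors.

Consider a run $x_1y_1,\dots,x_sy_s$, written from left to right, and put $y_0=x_1$. For $i=1,\dots,s-1$ in turn, replace the pairs
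$$y_{i-1}y_i,\quad x_{i+1}y_{i+1}\qquad\text{by}\qquad y_{i-1}x_{i+1},\quad y_iy_{i+1}.$$
Each replacement corresponds to one edge of the spanning tree. By induction, it acts on two different current cycles and merges them. When all runs have been treated, one cycle through all $n$ nodes remains. This proves (1).

Each final pair is an untouched couple or has the form $y_{i-1}x_{i+1}$ or $y_{s-1}y_s$. This proves (2).

Initially, a gap inside a couple is spanned once and all other gaps are not spanned. A replacement adds two to the count for the gaps between $y_i$ and $x_{i+1}$, and changes no other count. This proves (3). □

Finding a removable set takes more than retaining a connected Eulerian subgraph of $\Gamma$. If two consecutive edges of $D$ are retained, the tour passes from one to the other and offers no free slot in between. We therefore retain only edges that are spaced apart.

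**Lemma 3.5** *Let $Y\subsetneq D$ be a union of eight edge-disjoint spanning trees of $\Gamma$. In polynomial time we can find a removable set $F$ with $D\setminus Y\subseteq F\subseteq D$.*

**Proof:** Number the edges of $D$ as $e_0,e_1,\dots$ in their order around $C$, with $e_0\notin Y$. Apply Lemma 3.3 with the pairs $\{e_1,e_2\},\{e_3,e_4\},\dots$, and then again with $\{e_2,e_3\},\{e_4,e_5\},\dots$. We obtain edge-disjoint spanning trees $T_1,T_2$ whose union $X\subseteq Y$ contains no two cyclically consecutive edges of $D$. We will choose $F\supseteq D\setminus X$. In particular $e_0\in F$.

Let $e\in X$, and let $Q,Q'$ be the paths of $C-D$ just before and just after $e$. In the order of travel, let the end slots of $Q$ lie in intervals $I_1,I_2$, and those of $Q'$ in $I_3,I_4$. Thus $e$ joins $I_2$ to $I_3$ in $\Gamma$. The edges of $D$ preceding and following $e$ will belong to $F$. So, whatever is decided about the other edges of $X$:

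- if $e\in F$, then $\Lambda(F)$ contains the edges $I_1I_2$ and $I_3I_4$;
- if $e\notin F$, then $\Lambda(F)$ contains the edge $I_1I_4$.

These three candidate edges form a walk $I_2,I_1,I_4,I_3$ between the ends of $e$.

Start with the tree $T_1$ and process its original edges one at a time. Delete the edge $e$ from the current tree, and reconnect the tree with one of the three candidates of $e$. The walk shows that this is possible. Let $A_1\subseteq T_1$ consist of the edges for which $I_1I_4$ was chosen. If $F\cap T_1=T_1\setminus A_1$, then $\Lambda(F)$ contains the final tree and is connected.

It remains to correct the parities. An even number of intervals have odd degree in $D\setminus A_1$. The spanning tree $T_2$ contains an edge set $A_2$ with exactly these odd-degree nodes: pair them up and add the tree paths modulo two. Then $F=D\setminus(A_1\cup A_2)$ has an even number of slots in each interval, and so is removable. □

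### 3.3 Proof of Theorem 1.2

#### 3.3.1 The Algorithm

**Input:** A tour $C$ of bottleneck $B$, and a Hamiltonian path $P$.

**Output:** A tour of bottleneck at most $B$ and total cost at most $10c(P)$.

1. Going from left to right, cut $P$ into maximal node-disjoint subpaths $P_1,\dots,P_m$, each of cost at most $B$. Call an edge *crossing* if its ends lie in different subpaths.
2. While $C$ has more than $8(m-1)$ crossing edges, perform Steps 3–5.
3. Let $D$ be the set of crossing edges of $C$. Let $\mathcal I$ consist of the $m$ intervals of slots given by the subpaths.
4. While $\Gamma$ does not have eight edge-disjoint spanning trees, take a partition from Fact 3.1. Restrict to a class for which $|D|>8(|\mathcal I|-1)$ still holds.
5. Find a removable set by Lemma 3.5, and update $C$ by Lemma 3.4.
6. After the loop, let $F$ be the set of noncrossing edges of $C$. If $F\ne\emptyset$, apply Lemma 3.4 to $F$, using the intervals of those subpaths that contain a slot of $F$. Output the tour.

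#### 3.3.2 Performance Guarantee

Suppose that the partition in Step 4 has $h$ classes and $x<8(h-1)$ edges between classes. The restrictions $(D_i,\mathcal I_i)$ satisfy
$$\sum_i\big(|D_i|-8(|\mathcal I_i|-1)\big)=|D|-8(|\mathcal I|-1)+8(h-1)-x>0.$$
So a suitable class exists. When Step 4 ends, $|D|>8(|\mathcal I|-1)$, so the eight trees do not exhaust $D$ and Lemma 3.5 applies. Step 5 deletes at least one crossing edge and adds only noncrossing edges. The loop therefore runs at most $n$ times.

In Step 6, each edge of $F$ has both slots in one interval. Hence the parities are even, and the paths of $C-F$, taken in order, trace a closed walk through all of $\Lambda(F)$. So $F$ is removable.

Every edge that the algorithm adds is noncrossing and has cost at most $B$. The bottleneck therefore does not increase.

For $i<m$, the subpath $P_i$ and the next edge of $P$ together cost more than $B$. Thus $(m-1)B\le c(P)$, and the crossing edges of the output cost at most $8c(P)$. By Lemma 3.4(3), its other edges cost at most $2c(P)$.

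To obtain Theorem 1.2, let $P$ be a cheapest tour with one edge deleted. For the polynomial-time statement, use Christofides' tour instead. □

## 4 An exchange theorem for tours

Write $N_H(t)$ for the number of edges of $H$ of cost greater than $t$. The bound on crossing edges in Section 3 depends on the total cost of $P$. To treat all norms, we need a bound that counts only the edges of $P$ costing at least a constant fraction of $t$.

**Theorem 4.1** *Let $P$ be a Hamiltonian path, $C$ a tour, and $t>0$. Suppose that*
$$N_C(t)>g(t):=\sum_{i=1}^{60}N_P(it/60).$$
*Then in polynomial time we can find a tour whose edges of cost greater than $t$ form a proper subset of those of $C$. The same holds with "Hamiltonian path" in place of "tour".*

### 4.1 Overview

Intervals may now be much longer than $t$. Lemma 3.4 still produces cheap edges, provided that the slots of $F$ are dense along every interval. The difficulty is that restricting to a well-connected part of $\Gamma$ takes slots out of use. This can force us to cut intervals, which in turn damages connectivity. A potential function shows that the process stops before all costly edges are lost from $D$.

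Call an edge *long* if it costs more than $t$. In a configuration $(D,\mathcal I)$, a slot covered by $\mathcal I$ is *live* if its edge is in $D$, and *dead* otherwise. Give a gap of length $w$ the *weight*
$$\big|\{i\in\{1,\dots,60\}:w>it/60\}\big|.$$
The weights of all gaps sum to $g(t)$.

Let $\lambda$ be the number of long edges in $D$, let $\delta$ be the number of dead slots, and let $W$ be the total weight of the gaps inside intervals of $\mathcal I$. The potential is
$$\Psi=\lambda-32(|\mathcal I|-1)-\frac{\delta}{2}-W .$$

### 4.2 The Algorithm

**Input:** A path $P$, a tour $C$ and a threshold $t$ as in Theorem 4.1.

**Output:** A tour whose long edges form a proper subset of those of $C$.

1. Let $D=C$, and let $\mathcal I$ consist of one interval containing all slots.
2. Perform Steps 3 and 4 as long as either applies.
3. *Cut.* Suppose that two live slots $s<s'$ of one interval have at most 14 live slots between them, and that the gaps between them have total length greater than $t$. Replace the interval by its part ending at $s$ and its part starting at $s'$. Remove from $D$ every edge with a slot strictly between $s$ and $s'$.
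4. *Restrict.* Suppose that $\Gamma$ does not have 16 edge-disjoint spanning trees. Take a partition from Fact 3.1, and restrict to a class of positive potential.
5. In each interval, group the live slots from left to right into *blocks* of four, allowing a smaller last block. Assign to each full block two edges of $D$ that have a slot in it, using no edge twice.
6. Apply Lemma 3.3 to these pairs and to 16 edge-disjoint spanning trees of $\Gamma$. Let $Y$ be the union of the eight resulting trees.
7. Find a removable $F\supseteq D\setminus Y$ by Lemma 3.5. Output the tour given by Lemma 3.4.

### 4.3 Performance guarantee

Initially $\Psi=N_C(t)-g(t)>0$.

**Lemma 4.2** *Step 3 does not decrease $\Psi$.*

**Proof:** Let there be $j\le14$ live slots and $z$ dead slots strictly between $s$ and $s'$. Of the $j+z+1$ gaps between $s$ and $s'$, let $r\ge1$ have positive length. No two consecutive gaps have positive length, so $r\le(j+z+2)/2$.

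We claim that these gaps have total weight at least $61-r$. If one is longer than $t$, it alone has weight 60. Otherwise a gap of length $w>0$ has weight $\lceil60w/t\rceil-1\ge60w/t-1$. The total weight is then an integer greater than $60-r$, which proves the claim.

Thus $W$ decreases by at least $60-(j+z)/2$. At most $j$ edges leave $D$, so $\lambda$ decreases by at most $j$. The $z$ dead slots cease to be covered, and at most $j$ other slots become dead. There is one more interval. The change in $\Psi$ is at least
$$-j-32+\frac{z-j}{2}+60-\frac{j+z}{2}=28-2j\ge0.\qquad\square$$

**Lemma 4.3** *If $\Psi>0$ before Step 4, then some class has positive potential.*

**Proof:** Let there be $h$ classes and $x<16(h-1)$ edges between them. Taken together, the restrictions lose at most $x$ long edges and gain $2x$ dead slots. Their potentials sum to at least $\Psi-2x+32(h-1)>0$. □

Steps 3 and 4 each decrease the total number of slots and gaps inside intervals. So the loop ends after at most $4n$ steps, with $\Psi>0$.

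**Lemma 4.4** *Steps 5–7 can be carried out. They delete a long edge and add no long edge.*

**Proof:** Any $a$ full blocks contain $4a$ slots, which belong to at least $2a$ edges of $D$. By Hall's theorem the assignment in Step 5 exists, and it can be found by bipartite matching. The 16 trees exist because Step 4 no longer applies.

Since $\Psi>0$, we have $\lambda>32(|\mathcal I|-1)\ge|Y|$. Hence $D\setminus Y$ contains a long edge. So Lemma 3.5 applies, and that edge is deleted.

Of the two edges assigned to a full block, at least one lies outside $Y$ and hence in $F$. Thus every full block contains a slot of $F$.

Let $s,s'$ be a pair produced by Lemma 3.4. These slots lie in one interval and have at most two slots of $F$ between them. So at most two blocks lie strictly between their blocks, and at most $3+8+3=14$ live slots lie between them. Since Step 3 no longer applies, the gaps between $s$ and $s'$ have total length at most $t$. The new edge is therefore not long. □

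This proves Theorem 4.1 for tours.

Now let $C$ be a Hamiltonian path. If $P$ has no long edge, output $P$. Otherwise close $C$ to a tour by adding an edge $f$. Start the algorithm on this tour with $D=C$ and with two intervals, obtained by cutting the row of slots at a gap longer than $t$. Only the two slots of $f$ are dead, so
$$\Psi=N_C(t)-32-1-(g(t)-60)>0.$$
The analysis applies unchanged. Since $f\notin D$, the output contains $f$. Deleting $f$ gives the required path. □

## 5 An exchange theorem for degree-bounded trees

For $b\ge3$ there is no parity condition, and a more direct construction works.

**Theorem 5.1** *Let $b\ge3$, let $T$ be a $b$-tree, let $M$ be an MST, and let $t>0$. In polynomial time we can find a $b$-tree with at most $4N_M(t/12)$ edges of cost greater than $t$, all of which belong to $T$.*

We use Sekanina's theorem in the following form.

**Fact 5.2 [19]** *The nodes of a connected graph can be listed, starting at any prescribed node, so that consecutive nodes are at most three edges apart. The list can be found in polynomial time.*

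### 5.1 The Algorithm

Let $M_0$ be the spanning forest formed by the edges of $M$ of cost at most $t/12$. It has $m=N_M(t/12)+1$ components. Let $G$ join two nodes when they are connected in $M_0$ by a path of at most four edges. Each edge of $G$ costs at most $t/3$.

**Input:** $T$, $M$ and $t$ as in Theorem 5.1.

**Output:** A $b$-tree with the stated properties.

1. Root $T$ at a leaf, so that each node has at most $b-1$ children. Order the nodes so that parents precede their children. Set $Z=\emptyset$.
2. Define the *parts* to be the single nodes of $Z$ and the components of $G-Z$. The first node of a part is its *leader*.
3. If some node outside $Z$ has $b-1$ children that are leaders, add it to $Z$ and return to Step 2.
4. In each part, use Fact 5.2 to form a path through all its nodes, starting at the leader.
5. Output these paths, together with the edge of $T$ from each leader other than the root to its parent.

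### 5.2 Performance guarantee

The root is a leader. The parent of any other leader lies in a part with an earlier leader. So the output is a spanning tree.

A node of $Z$ meets only edges of $T$, and has degree at most $b$. A node outside $Z$ has at most $b-2$ children that are leaders. Apart from the edges to these children, it meets at most two path edges or, if it is a leader, at most one path edge and one parent edge. So the output is a $b$-tree.

Each path edge costs at most $3\cdot t/3=t$. It remains to bound the number $\ell$ of parent edges, which is one less than the number of parts.

**Claim 5.3** *The graph $G-Z$ has at most $m+|Z|/2$ components.*

**Proof:** At most $m$ components are alone in their tree of $M_0$. For any other component $Q$, take a path in $M_0$ with fewest edges from $Q$ to a node outside $Q\cup Z$. It has at least five edges, and all its interior nodes lie in $Z$. Charge $Q$ to the first two interior nodes. No node is charged by two components, since those components would then be at most four edges apart in $M_0$. □

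Counting the single nodes of $Z$ as well, we get $\ell\le m-1+\frac32|Z|$.

As $Z$ grows the partition is only refined, so leaders remain leaders. Each node of $Z$ therefore has at least $b-1\ge2$ children that are leaders, and $|Z|\le\ell/2$. The two inequalities give $\ell\le4(m-1)$. This proves Theorem 5.1. □

## 6 From exchanges to norms

We now treat all the classes $\mathcal F$ together. Choose a *reference* $R$ and multipliers $\alpha_i$ as follows.

- For tours and 2-trees, $R$ is any Hamiltonian path, and $\alpha_i=60/i$ for $1\le i\le60$.
- For $b$-trees with $b\ge3$, $R$ is an MST, and $\alpha_1=\dots=\alpha_4=12$.

In both cases $\sum_i\alpha_i\le K$, since $60\sum_{i\le60}1/i<281$.

Let $R^*$ be the multiset of all numbers $\alpha_ic(e)$ with $e\in R$, and let $g(t)$ count its members greater than $t$. Theorems 4.1 and 5.1 give the following.

**Exchange property.** *If $C\in\mathcal F$, $t>0$ and $N_C(t)>g(t)$, we can find in polynomial time a member of $\mathcal F$ whose edges of cost greater than $t$ form a proper subset of those of $C$.*

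Write $\operatorname{top}_k$ for the sum of the $k$ largest costs or entries. By Ky Fan's dominance theorem [9], if nonnegative vectors satisfy $\operatorname{top}_k(x)\le\operatorname{top}_k(y)$ for all $k$, then $\|x\|\le\|y\|$ in every symmetric norm.

Given a competitor $S\in\mathcal F$, we can choose $R$ so that $\operatorname{top}_k(R)\le\operatorname{top}_k(S)$ for all $k$. For tours, delete an edge of $S$. For 2-trees, take $S$ itself. For $b\ge3$, the $k$th costliest edge of an MST costs no more than that of any spanning tree. So it suffices to compare with $R$.

### 6.1 Proof of Theorem 1.4

An exchange makes the decreasingly sorted cost vector lexicographically smaller. Hence $N_L(t)\le g(t)$ for all $t>0$. It follows that the $k$th largest cost in $L$ is at most the $k$th largest member of $R^*$, for every $k$. Therefore
$$\operatorname{top}_k(L)\le\operatorname{top}_k(R^*)\le\sum_i\alpha_i\operatorname{top}_k(R)\le K\operatorname{top}_k(R).$$
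The dominance theorem completes the proof. □

### 6.2 Exchanging below a threshold

**Lemma 6.1** *Given $C\in\mathcal F$ and $\tau\ge0$, we can find in polynomial time an $H\in\mathcal F$ such that*
$$N_H(t)\le g(t)\ \text{ for }0<t<\tau,\qquad N_H(t)\le N_C(t)\ \text{ for }t\ge\tau.$$

**Proof:** The edge costs of the complete graph and the members of $R^*$ divide $[0,\tau)$ into $O(n^2)$ ranges of the form $[a,a')$. On each range, $g$ and all functions $N_H$ are constant.

Start with $H=C$, and visit the midpoints of the ranges in decreasing order. At a midpoint $t$, make exchanges until $N_H(t)\le g(t)$. At most $n$ are needed. An exchange at $t$ does not increase $N_H(t')$ for any $t'\ge t$, so it preserves the inequalities already obtained. □

### 6.3 Proof of Theorem 1.3

The function
$$\Phi(\tau)=\int_0^\tau\big(N_C(t)-g(t)\big)\,dt$$
is piecewise linear and eventually constant. Let $\tau\ge0$ maximize it, and take $H$ from Lemma 6.1. Since $\Phi(\infty)\le\Phi(\tau)$,
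$$c(H)=\int_0^\infty N_H\le\int_0^\tau g+\int_\tau^\infty N_C\le\int_0^\infty g\le K\,c(R).$$
For $0\le s<\tau$, the inequality $\Phi(s)\le\Phi(\tau)$ gives
$$\int_s^\infty N_H\le\int_s^\tau g+\int_\tau^\infty N_C\le\int_s^\infty N_C.$$
For $s\ge\tau$, the inequality $\int_s^\infty N_H\le\int_s^\infty N_C$ follows directly from Lemma 6.1. Now
$$\operatorname{top}_k(H)=\min_{s\ge0}\Big(ks+\int_s^\infty N_H\Big),$$
and likewise for $C$. Hence $\operatorname{top}_k(H)\le\operatorname{top}_k(C)$ for all $k$, and $\|H\|\le\|C\|$ in every symmetric norm.

For the polynomial-time statement, take $R$ to be an MST when $b\ge3$. Otherwise take a Hamiltonian path of at most twice the MST cost, obtained by short-cutting a doubled MST. The value $\tau$ is found by checking $0$ and the breakpoints of $\Phi$. □

### 6.4 Proof of Theorem 1.5

We may assume $q<p$. Every edge set satisfies $\|H\|_p^p=p\int_0^\infty t^{p-1}N_H(t)\,dt$. For any $\tau>0$, compare the optimal $C$ with the network $H$ of Lemma 6.1. This gives
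$$\int_0^\tau t^{p-1}N_C(t)\,dt\le\int_0^\tau t^{p-1}g(t)\,dt.$$
Multiply by $(p-q)\tau^{q-p-1}$ and integrate over $\tau>0$. The integrands are nonnegative, and $\int_t^\infty(p-q)\tau^{q-p-1}d\tau=t^{q-p}$. Changing the order of integration yields
$$\int_0^\infty t^{q-1}N_C(t)\,dt\le\int_0^\infty t^{q-1}g(t)\,dt.$$
That is, $\|C\|_q^q\le\big(\sum_i\alpha_i^q\big)\|R\|_q^q\le K^q\|R\|_q^q$. □

## 7 Conclusions and Open problems

For metric tours and $b$-trees, exact optimality in any symmetric norm costs only a constant factor in total cost. We have not determined the best constants. For the existence statement of Theorem 1.2, the best constant lies between 2 and 10.

Can the bound of $8(m-1)$ crossing edges in Section 3 be lowered to $2(m-1)$? Taking the cliques to be the chords of a Hamiltonian cycle, this would imply the classical fact that a Hamiltonian cubic graph has a second Hamiltonian cycle.

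Ravi et al. [17] also treat degree-bounded $k$-connected networks. Our proofs do not cover them, and we do not know whether the analogous theorems hold.

## 8 The Appendix

### 8.1 Lower bounds for tours

For $1\le\Delta\le n-1$, place the nodes $1,\dots,n$ on a circle by setting
$$c(i,j)=\min\{|i-j|,\;n-1+\Delta-|i-j|\}.$$
The tour $1,2,\dots,n$ has $n-1$ unit edges and one edge of cost $\Delta$. The tour that ascends through the odd nodes and descends through the even nodes has bottleneck at most 2.

An edge $ij$ of cost less than $\Delta$ has cost $|i-j|$. A tour using only such edges has total cost at least $2(n-1)$. The sum of the $p$th powers of its costs is at least as large.

**Proof of Observation 1.1:** Take $\Delta=(n-2)^{1/p}$. For the tour $1,2,\dots,n$, the $p$th powers sum to $2n-3$. So every $\ell_p$-optimal tour has an edge of cost at least $\Delta$. The optimal $\ell_q$ norm is at most $2n^{1/q}$, and $\Delta/(2n^{1/q})\ge\frac16n^{1/p-1/q}$. □

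Now take $\Delta=3$. Every tour of optimal bottleneck costs at least $2(n-1)$, while a cheapest tour costs at most $n+2$. So the constant in Theorem 1.2 is at least 2.

### 8.2 Limits on extensions

For Steiner trees, the example in [17, Proposition 9.3] already shows that an optimal bottleneck can force a factor $\Omega(\sqrt n)$ in total cost. Two other extensions also fail.

**Proposition 8.1** *With asymmetric costs obeying the triangle inequality, every tour of optimal bottleneck can cost $\Omega(n)$ times the minimum.*

**Proof:** Let $c(i,j)=\min\{2,\max\{i-j,0\}\}$. The tour $1,2,\dots,n$ costs 2. The reverse tour has bottleneck 1, which is optimal. Any tour of bottleneck 1 must get from $n$ to 1 while descending by at most one at each step, and so costs at least $n-1$. □

**Proposition 8.2** *With metric costs and individual degree bounds $b(v)\ge2$, every feasible spanning tree of optimal bottleneck can cost $\Omega(\sqrt n)$ times as much as a cheapest feasible tree.*

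**Proof:** Take a spider with $r\ge3$ legs, each of $r+1$ unit edges. For $1\le i\le r$, join all nodes at depth $i$ to one another by edges of cost $1/r$. Use shortest-path costs. Give the center degree bound $r$, and every other node degree bound 2.

Each of the $r$ feet is at distance 1 from its neighbor and farther from every other node. So the optimal bottleneck is 1, attained by the spider, and each foot is a leaf in every tree that attains it. In a feasible tree of this kind, the paths from the center to the feet are edge-disjoint. Each costs at least $r+1$, for a total of at least $r(r+1)$.

On the other hand, an MST costs at most $3r$. So some Hamiltonian path costs at most $6r$, and it is feasible. Since $n=r^2+r+1$, the ratio is $\Omega(\sqrt n)$. □
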